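# Determining the Worst-Case Risk of Approximate Reconstruction in DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks on private models are usually bounded through the trade-off curve of the training algorithm. For DP-SGD, the evidence that such bounds are tight comes mainly from experiments on exact recovery from a short list. We study arbitrary priors and arbitrary error functions, for which the curve gives an explicit bound $\Gamma$.

We prove that noisy gradient descent with per-example accounting has worst-case risk exactly $\Gamma$ on every problem. This holds even if the model has one parameter and only its final value is released. For standard DP-SGD with many small steps, we give a necessary and sufficient geometric condition for attaining $\Gamma$. It holds for every prior on the line and fails for seven points in the plane.

For full-batch training with Gaussian privacy parameter $\mu$, the largest gap over all problems is $(1+o(1))\log\mu/(\sqrt{2\pi}\,\mu)$. The ratio between the bound and the risk is unbounded. Thus two gradient methods with the same trade-off curve can have reconstruction risks that differ by any factor.

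## 1 Introduction

A trained model can harm a person without reproducing their record. A salary within a few percent, or a recognizable copy of a photograph, may be enough. Reconstruction robustness (Balle et al., 2022) therefore measures an attack against a prior and an error function, both chosen to fit the application.

Hayes, Mahloujifar and Balle (2023) bounded the success of every such attack on DP-SGD by a *blow-up function*. Their experiments nearly matched the bound for exact recovery under small uniform priors. They also observed that a single pair $(\epsilon,\delta)$ does not determine the risk. Later work expressed their bound through the full trade-off curve (Kaissis et al., 2023; Kulynych et al., 2025).

This leaves three questions. 1) What is the worst-case risk for a given prior and error function? 2) When does DP-SGD attain the bound, and how far below it can the risk be? 3) Does the full trade-off curve determine the risk?

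Our results are the following.

- With per-example accounting, the risk equals an explicit quantity $\Gamma$ for **every** prior and error function (Theorem 2).
- For standard DP-SGD, we characterize the finite problems on which the risk tends to $\Gamma$ (Theorem 4). Under Euclidean error, this happens for all priors if and only if the dimension is one (Theorem 5 and Proposition 6).
- We find the largest additive gap over all problems, with its leading constant (Theorem 7). The multiplicative gap is unbounded (Theorem 8), so the third question has a negative answer.

All results also hold for adversaries who see only the final model. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Worst-Case Reconstruction in DP-SGD

We first fix the algorithms and the threat model, and then recall the upper bound. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Set
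$$B_r(p)=\Phi(\Phi^{-1}(p)+r),\qquad I(p)=\varphi(\Phi^{-1}(p)),$$
extended by continuity to $p\in[0,1]$.

**DP-SGD and per-example accounting.** In each of $T$ steps, DP-SGD (Abadi et al., 2016) samples every record with probability $q$ and clips its gradient to norm $C$. It adds $\mathcal N(0,C^2\sigma^2\mathrm{Id})$ to the sum of these gradients and takes a step with learning rate $\alpha$. For $q=1$ it satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) with $\mu=\sqrt T/\sigma$, under addition or removal of a record (Dong et al., 2022).

The variant with *per-example accounting* (Feldman and Zrnic, 2021) uses full batches and any number of steps. It also clips so that the squared gradient norms of each record sum to at most $\mu^2\sigma^2C^2$. It too is $\mu$-GDP (Smith and Thakurta, 2022; Koskela et al., 2023). A constant gradient shows that the Gaussian trade-off curve is exact for both algorithms.

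**Reconstruction problems.** A problem $\mathcal P$ consists of a prior $\pi$, a jointly measurable error function $\rho$ and a tolerance $\eta$. The successful guesses for a target $z$ form the set
$$S_z=\{a:\rho(z,a)\le\eta\}.$$
The adversary knows all records except $Z\sim\pi$, and wins by outputting an element of $S_Z$. Without the model, its best success probability is $\kappa=\sup_a\pi\{z:a\in S_z\}$.

### 2.1 Access to gradients and access to the final model

A *gradient rule* is a sequence of measurable maps $u_t(z;y_{<t})\in\mathbb R^d$ of norm at most one. It generates the transcript
$$Y_t=b_t\,u_t(z;Y_{<t})/\sigma+G_t,\qquad t=1,\dots,T,$$
where the $b_t\sim\mathrm{Bernoulli}(q)$ and $G_t\sim\mathcal N(0,\mathrm{Id})$ are independent. Let $P_z$ be the law of the transcript, and let $\nu$ be the law of $(G_t)_t$.

The *risk* $R_{T,\sigma,q}(\mathcal P)$ is the supremum of the success probability over dimensions, rules and randomized attacks on the transcript. The risk $R^{\rm ind}_\mu(\mathcal P)$ under per-example accounting is the same supremum with $q=1$ and $T$ arbitrary, subject to $\sum_t\|u_t\|^2\le\mu^2\sigma^2$ for every target and path.

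**Proposition 1.** *Each of these risks equals the supremum of the success probability against the corresponding algorithm, over losses and known datasets. The supremum is the same whether the adversary sees all noisy gradients or only the final model. The success of a rule in $\mathbb R^d$ can be approached from the final model, using $d$ parameters and a loss that is $C^\infty$ in them.*

### 2.2 The blow-up bound

Let $\beta(p)$ be the largest power of a level-$p$ test of $\mathcal N(0,1)^{\otimes T}$ against $\big((1-q)\mathcal N(0,1)+q\mathcal N(1/\sigma,1)\big)^{\otimes T}$. This function is concave, and it equals $B_\mu$ when $q=1$. We use the following fact from the proofs of Hayes et al. (2023); see also Zhu et al. (2022). For every rule, every target and every test $\psi$ with values in $[0,1]$,
$$\mathbb E_{P_z}\psi\le\beta(\mathbb E_\nu\psi).\tag{1}$$

Apply (1) to the event of success, and let $Q$ be the law of the guess under $\nu$. This gives
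$$R_{T,\sigma,q}(\mathcal P)\ \le\ \Gamma_\beta(\mathcal P):=\sup_Q\ \mathbb E_{Z\sim\pi}\,\beta\big(Q(S_Z)\big)\ \le\ \beta(\kappa).\tag{2}$$
The right side is the bound of Hayes et al. The middle term occurs in their proof just before Jensen's inequality is applied. For $\beta=B_\mu$ we write it as
$$\Gamma_\mu(\mathcal P)=\sup_Q\ \mathbb E_{Z\sim\pi}\,\Phi\Big(\Phi^{-1}\big(Q(S_Z)\big)+\mu\Big).$$
The same argument shows that $\Gamma_\mu$ bounds attacks on every $\mu$-GDP mechanism.

## 3 Attaining the Bound

Inequality (2) treats the targets separately. To attain it, one guess must act as an optimal test for all targets at once.

### 3.1 Reconstruction under per-example accounting

**Theorem 2.** *For every problem $\mathcal P$ and all $\mu,\sigma>0$,*
$$R^{\rm ind}_\mu(\mathcal P)=\Gamma_\mu(\mathcal P).$$
*This value is approached by models with one parameter and attacks that see only the final model.*

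So on every reconstruction problem, this algorithm is as vulnerable as any $\mu$-GDP mechanism can be.

If some $Q$ satisfies $Q(S_z)=\kappa$ for all $z$, the risk is exactly $\Phi(\Phi^{-1}(\kappa)+\mu)$. This covers uniform priors on spheres, tori and Hamming cubes, in every dimension and at every tolerance.

### 3.2 Reconstruction under standard DP-SGD

Suppose the prior is supported on $n$ candidates. Each guess has a *pattern* in $\{0,1\}^n$, listing the candidates for which it succeeds. Let $\mathcal C$ be the convex hull of the patterns. Then
$$\Gamma_\mu=\max_{p\in\mathcal C}\ \sum_i\pi_iB_\mu(p_i).\tag{3}$$
We always form $\mathcal C$ from the candidates with $\pi_i>0$, so the maximizer is unique by strict concavity. Let $\mathcal T(p)$ be the space of directions $x$ such that $p\pm sx\in\mathcal C$ for small $s>0$.

The following picture explains our criterion. Under $\nu$, the conditional mean of the final pattern is a martingale in $\mathcal C$. Its $i$th coordinate follows an optimal Gaussian test when it moves at speed $I(p_i)/r_i$ relative to the signal of candidate $i$. Here $r_i^2$ is that candidate's remaining budget. Per-example accounting can meet this condition by adjusting each gradient norm. Standard DP-SGD spends all budgets at the same rate, so the shape of $\mathcal C$ matters.

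**Definition 3.** A point $p\in\mathcal C$ is *balanced* if there are vectors $v_1,\dots,v_n$ in a Euclidean space such that $\|v_i\|=I(p_i)$ for all $i$, and $(\langle v_i,y\rangle)_i\in\mathcal T(p)$ for all $y$.

This is a semidefinite feasibility condition on the Gram matrix of the $v_i$.

**Theorem 4.** *Fix a finite set of candidates, an error function and a tolerance. The following are equivalent.*

1. *For every prior and every $\mu>0$, $R_{T,\sqrt T/\mu,1}\to\Gamma_\mu$ as $T\to\infty$.*
2. *For every prior and every $\mu>0$, the maximizer in (3) is balanced.*

*If the maximizer for a given prior and $\mu$ is not balanced, then $\sup_TR_{T,\sqrt T/\mu,1}<\Gamma_\mu$ for that prior and $\mu$.*

Call a problem *one-dimensional* if every finite set of guesses has a cyclic order in which each $S_z$ is a consecutive run. Examples are recovering a numerical attribute within an absolute or relative tolerance, recovering an angle, and exact reconstruction on any space. The prior is unrestricted.

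**Theorem 5.** *Fix $\mu>0$, and let $\sigma\to\infty$ with $q\sqrt T/\sigma=\mu$. Then*
$$R_{T,\sigma,q}(\mathcal P)-\Gamma_\mu(\mathcal P)\to0,$$
*uniformly over sampling rates $q$ and one-dimensional problems $\mathcal P$.*

The proof constructs a closed curve in Hilbert space on which every parameter interval of length $p$ spans a chord of length exactly $I(p)$.

The uniform prior on the circle now shows that DP-SGD attains $\Phi(\Phi^{-1}(\kappa)+\mu)$ in this limit for every $\kappa\in(0,1)$. The restriction to one dimension is necessary.

**Proposition 6.** *For every $\mu>0$ there is a prior on seven points of $\mathbb R^2$ such that, under Euclidean error with $\eta=1$, $\sup_TR_{T,\sqrt T/\mu,1}<\Gamma_\mu$.*

## 4 How Loose Can the Bound Be?

We now allow all priors and error functions, and no longer assume that $T$ is large.

### 4.1 The additive gap

Reconstruction bounds matter most at large privacy budgets. In that regime the worst possible gap has a sharp form.

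**Theorem 7.** *As $\mu\to\infty$, uniformly in $T\ge1$,*
$$\sup_{\mathcal P}\Big[\Gamma_\mu(\mathcal P)-R_{T,\sqrt T/\mu,1}(\mathcal P)\Big]=\frac{\log\mu+O(\sqrt{\log\mu})}{\sqrt{2\pi}\,\mu}.$$

### 4.2 The multiplicative gap

Small risks behave differently, at every noise level and sampling rate.

**Theorem 8.** *For all $T\ge2$, $\sigma>0$, $q\in(0,1]$ and $\zeta>0$, there is a problem with $\Gamma_\beta(\mathcal P)>0$ and $R_{T,\sigma,q}(\mathcal P)\le\zeta\,\Gamma_\beta(\mathcal P)$.*

Both gaps come from priors that mix targets of many difficulties. Partway through training, the attack must already have narrowed its guesses to a scale suited to the target. It cannot do so for many scales at once. The trade-off curve describes only the completed run and does not record this constraint.

Theorems 2 and 8 together give the following.

**Corollary 9.** *For every $\mu>0$ and $T\ge2$, full-batch DP-SGD and its per-example variant with parameter $\mu$ have the same trade-off curve. Yet the ratio of their reconstruction risks is unbounded over problems.*

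## 5 Conclusion

We determined the worst-case reconstruction risk under per-example accounting for all problems. For standard DP-SGD, we identified when the same formula holds and how much it can overstate the risk. In particular, per-example accounting can increase worst-case reconstruction risk while leaving every $(\epsilon,\delta)$ guarantee unchanged.

Some questions remain open. Theorem 5 gives no convergence rate and does not settle subsampling at fixed $\sigma$. We have no exact formula for unbalanced problems. Finally, our attacks use specially built non-convex losses and large known datasets. They describe guarantees that hold for every loss, and a particular architecture may be safer.

## A Discussion of earlier work

**Reconstruction bounds.** The upper bound (2) is due to Hayes et al. (2023). Swanberg et al. (2025) treat non-uniform priors and several targets, and report a remaining gap between their bound and a Gaussian attack for skewed priors. Cairney-Leeming et al. (2026) study a high-dimensional transition in reconstruction. We know of no published result that gives the exact risk of either algorithm for general error functions.

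**Communication with feedback.** A full-batch gradient rule is a feedback code for a Gaussian channel. Clipping is a peak power constraint, and per-example accounting is a pathwise energy constraint. In this language, (2) is a hypothesis-testing converse of the kind used by Polyanskiy et al. (2011) and Kostina and Verdú (2013). Theorem 2 gives the optimal excess-distortion probability for every source.

Pinsker (1968) studied the large-block error probability for equiprobable messages with feedback. Mulgund (2026) found the exact optimum for equiprobable messages without feedback. The attack in Theorem 7 is standard random source-channel coding, and the main content of that theorem is the matching obstruction.

**Techniques.** Martingales with volatility proportional to $I(p)$ appear in work on Gaussian isoperimetry (Barthe and Maurey, 2000; Eldan, 2015). Encoding through an evolving distribution function is reminiscent of posterior matching (Shayevitz and Feder, 2011). Curves with translation-invariant chord lengths go back to von Neumann and Schoenberg (1941). Lemma 13 is a maximum-principle argument of the type in Barles and Souganidis (1991). Proposition 1 follows the idea of Annamalai (2024) of storing a transcript in the iterate.

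## B Proofs

### B.1 Preliminaries

For $q=1$, write $h_t=u_t/\sigma$ and $L_z=dP_z/d\nu$. Two operations can only help the attack.

- *Padding* adds a coordinate that raises $\|h_t\|$ to a prescribed value.
- *Splitting* replaces a step of mean $h$ by steps of means $c_jh$, where $\sum_jc_j^2=1$. The sum $\sum_jc_jY^{(j)}$ reproduces the original observation.

By splitting, the per-step norm limit is irrelevant to $R_\mu^{\rm ind}$. Also, at fixed $\mu$, the risk with $kT$ steps is at least the risk with $T$ steps.

**Lemma 10.** *If $\sum_t\|h_t\|^2=r^2$ on every path, then $\log L_z$ has law $\mathcal N(-r^2/2,r^2)$ under $\nu$ and $\mathcal N(r^2/2,r^2)$ under $P_z$. If the sum is at most $r^2$, then (1) holds with $B_r$.*

*Proof.* Let $X=\sum_t\langle h_t,Y_t\rangle$. In the first case, successive conditioning gives $\mathbb E_\nu e^{sX-s^2r^2/2}=1$ for all $s$, and $L_z=e^{X-r^2/2}$. This gives the two laws, and the Neyman–Pearson lemma gives (1). In the second case, append a step that spends the unused budget. ∎

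With $x=\Phi^{-1}(p)$, differentiation gives
$$B_r'(p)=\frac{\varphi(x+r)}{\varphi(x)},\qquad B_r''(p)=-\frac{r\,\varphi(x+r)}{\varphi(x)^2},\qquad \partial_rB_r(p)=\varphi(x+r).\tag{4}$$
We also have
$$pB_r'(p)\le1/r.\tag{5}$$
For $x\le-r/2$, this follows from $\Phi(x)\le\varphi(x)/|x|$. For $-r/2<x\le0$, the left side is at most $e^{-r^2/8}/2$. For $x>0$, it is at most $e^{-r^2/2}$.

**Lemma 11.** *For every distribution $Q$ of guesses and every $m$, there is a $\hat Q$ supported on at most $m$ guesses with*
$$\mathbb E_\pi B_\mu(\hat Q(S_Z))\ge\mathbb E_\pi B_\mu(Q(S_Z))-B_\mu\big(1/(2\sqrt m)\big).$$

*Proof.* Let $\hat Q$ be the empirical law of $m$ samples from $Q$. Then $\mathbb E|\hat Q(S_z)-Q(S_z)|\le1/(2\sqrt m)$. Since $B_\mu$ is increasing, concave and subadditive, the claim holds on average. ∎

Once the guesses are restricted to a finite set, targets with the same successful guesses can be merged. This gives a finite problem, whose rules and attacks lift to the original one.

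### B.2 Proof of Proposition 1

Give the adversary the initialization and the sampling bits of the known records. Subtracting the known gradients and dividing by $C\sigma$ leaves the transcript of a gradient rule. So no attack on the algorithm exceeds the corresponding risk.

Conversely, fix a rule and an attack.

*Quantization.* Partition $\mathbb R^d$ into dyadic cells of side $2^{-j}$. Replace each $u_t(z;\cdot)$ by its $\nu$-conditional expectation given the cells of the observations. By independence, this depends only on past cells. By Jensen's inequality, it preserves the norm and budget constraints. Let the attack resample a transcript from $\nu$ given the cells, and then proceed as before.

For each $z$, martingale convergence shows that the new likelihood ratio and conditional success probability converge $\nu$-almost everywhere to the old ones. Scheffé's lemma and dominated convergence give convergence of the success probability. We may therefore assume that the rule and the attack use only cells.

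*Encoding.* Choose finitely many disjoint closed cubes $H$, each inside a cell. Choose them so that their interiors have total $\mathcal N(x,\mathrm{Id})$-measure at least $1-\zeta/T$ whenever $\|x\|\le1/\sigma$.

For each sequence $\tau$ of fewer than $T$ cubes, choose a point $c_\tau$, and put
$$E_{\tau H}=c_\tau-\alpha C\sigma H,\qquad E_\varnothing=\{\theta_0\}.$$
If the points are far enough apart, these compact sets are disjoint. Let the known dataset consist of $N$ copies of a new record $z_0$. Near $E_\tau$, define
$$\ell(\theta,z)=C\langle u_{|\tau|+1}(z;\tau),\theta\rangle,\qquad \ell(\theta,z_0)=\frac{\|\theta-c_\tau\|^2}{2\alpha qN},$$
and extend by smooth cutoffs. For large $N$, neither kind of clipping alters any gradient along a path through these sets.

If $\theta_{t-1}\in E_\tau$ and $N_t$ copies of $z_0$ are sampled, then
$$\theta_t=c_\tau-\alpha C\sigma Y_t+\Big(1-\frac{N_t}{qN}\Big)(\theta_{t-1}-c_\tau).$$
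The last term tends to zero in probability as $N\to\infty$. By induction, with probability at least $1-\zeta-o(1)$, the final model lies in the set indexed by the cubes of $Y_1,\dots,Y_T$. The attack can read those cubes from it. ∎

### B.3 Proof of Theorem 2

Consider a finite problem. For weights $w\in\mathbb R_+^n$ and budgets $r\in\mathbb R_+^n$, define the continuous function
$$V(w,r)=\max_{p\in\mathcal C}\sum_iw_iB_{r_i}(p_i).$$
Given vectors $u_i$, with $u_i=0$ whenever $r_i=0$, a step of small size $s$ leads to
$$w_i'=w_i\,e^{s\langle u_i,G\rangle-s^2\|u_i\|^2/2},\qquad r_i'=\sqrt{r_i^2-s^2\|u_i\|^2},\tag{6}$$
where $G$ is standard Gaussian.

**Lemma 12.** *Let $p$ attain $V(w,r)$. Suppose vectors $v_i$ satisfy $r_iv_i=I(p_i)u_i$ for all $i$, and $(\langle v_i,y\rangle)_i\in\mathcal T(p)$ for all $y$. Then*
$$\mathbb E\,V(w',r')\ge V(w,r)-o(s^2).\tag{7}$$

*Proof.* Put $p_i'=p_i+s\langle v_i,G\rangle$. For small $s$, we have $p'\in\mathcal C$ on the event $\|G\|\le s^{-1/2}$. On that event, $V(w',r')\ge\sum_iw_i'B_{r_i'}(p_i')$. Off it, we use $V\ge0$. The truncation changes the Gaussian expectations below by $o(s^2)$.

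If $p_i\in\{0,1\}$, then $v_i=0$, and the $i$th term keeps its mean because $\mathbb Ew_i'=w_i$. If $r_i=0$, the term is $w_ip_i'$, which also keeps its mean.

Otherwise, expand the term to second order, with remainder $O(s^3(1+\|G\|^3))$. The first-order part has mean zero. By (4), with $x=\Phi^{-1}(p_i)$, the mean of the coefficient of $w_is^2$ is
$$B_{r_i}'\langle u_i,v_i\rangle+\tfrac12B_{r_i}''\|v_i\|^2-\frac{\|u_i\|^2}{2r_i}\,\partial_rB_{r_i}
=\varphi(x+r_i)\|u_i\|^2\Big(\frac1{r_i}-\frac1{2r_i}-\frac1{2r_i}\Big)=0.\qquad∎$$

**Lemma 13.** *Let $\Omega$ be a compact set of budgets. Let $U$ be continuous on $\mathbb R_+^n\times\Omega$ and homogeneous of degree one in $w$. Suppose that wherever $V>U$, there are vectors $u_i$, not all zero, for which (7) holds and, for all small $s$, $r'\in\Omega$ and*
$$U(w,r)\ge\mathbb E\,U(w',r').\tag{8}$$
*Then $U\ge V$.*

*Proof.* Fix $\zeta>0$ and put $D=V-U-\zeta\|w\|_1\|r\|^2$. Suppose its maximum $M$ over $\{\|w\|_1=1\}\times\Omega$ is positive, and take a maximizer $(w,r)$. By homogeneity, $D(w',r')\le M\|w'\|_1$. Also $\mathbb E\|w'\|_1=1$. Hence (7) and (8) give
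$$M\le\mathbb E\,D(w',r')-\zeta s^2\sum_i\|u_i\|^2+o(s^2)\le M-\zeta s^2\sum_i\|u_i\|^2+o(s^2).$$
This is impossible for small $s$. So $D\le0$, and we let $\zeta\to0$. ∎

*Proof of Theorem 2.* Lemma 10 and the argument for (2) give the upper bound. By Lemma 11, it suffices to prove the lower bound for finite problems.

Let $U(w,r)$ be the supremum of $\sum_iw_iP_i(\text{success})$ over attacks and scalar rules with $\sum_th_t(i)^2\le r_i^2$ on every path. Take $\Omega=[0,\mu]^n$.

The function $U$ is homogeneous and $1$-Lipschitz in $w$ for the $\ell_1$ norm. Scaling the means of candidate $i$ to reduce its budget from $r_i$ to $\tilde r_i$ changes $P_i$ by at most $(r_i-\tilde r_i)^2/2$ in relative entropy. Pinsker's inequality therefore gives
$$|U(w,r)-U(w,\tilde r)|\le\tfrac12\|w\|_1\|r-\tilde r\|_\infty.\tag{9}$$
To obtain (8), take one step with means $su_i$ and then continue near-optimally for $(w',r')$. By continuity, the continuation can be selected from a finite net of normalized weights.

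Now suppose $V(w,r)>U(w,r)$. Let $p$ be an extreme point of the set of maximizers defining $V(w,r)$. It is not a vertex of $\mathcal C$, because then a constant guess would achieve $V$. So there is a nonzero $v\in\mathcal T(p)$. Put
$$u_i=r_iv_i/I(p_i)\quad\text{if }0<p_i<1,\qquad u_i=0\quad\text{otherwise}.$$
If all $u_i$ vanished, $v$ would be supported on coordinates with $r_i=0$. The objective would then be affine along $v$, hence constant, contradicting the choice of $p$.

Lemmas 12 and 13 now give $U\ge V$. Take $w=\pi$ and $r_i=\mu$, and apply Proposition 1 with $d=1$. ∎

### B.4 Proof of Theorem 4

**Sufficiency.** Let $\Omega$ consist of the constant vectors with value $r\in[0,\mu]$. Let $U_T(w,r)$ be the optimal weighted success with $T$ steps whose means have norm at most $r/\sqrt T$. Put $U=\liminf_TU_T$. The Lipschitz bounds above, including (9), hold uniformly for all $U_T$.

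Given unit vectors $u_i$, use them for the first $k=\lfloor Ts^2/r^2\rfloor$ steps and then continue near-optimally. These $k$ steps amount to (6) with step size $r\sqrt{k/T}\to s$. Equicontinuity and Fatou's lemma give (8).

If $V(w,r)>U(w,r)$, then $r>0$. Candidates of weight zero affect neither function, so discard them. Let $v_i$ witness that the maximizer $p$ is balanced. Choose unit vectors $u_i$ with $v_i=I(p_i)u_i$. Lemma 12 applies to the vectors $v_i/r$, and Lemma 13 gives $U\ge V$.

**Necessity.** Fix $\pi$ and $\mu$, and suppose $\sup_TR_{T,\sqrt T/\mu,1}=\Gamma_\mu$. We show that the maximizer $p$ is balanced. By splitting and padding, there are rules with unit gradients and $T\to\infty$ whose success tends to $\Gamma_\mu$.

Work under $\nu$. Each walk $X_i(t)=T^{-1/2}\sum_{k\le t}\langle u_k(i),Y_k\rangle$ has $\mathcal N(0,1/T)$ increments independent of the past. The likelihood ratio is $L_i=e^{\mu X_i(T)-\mu^2/2}$. Let $A\in\{0,1\}^n$ be the pattern of the guess. Then
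$$\sum_i\pi_i\,\mathbb E[L_iA_i]\le\sum_i\pi_iB_\mu(\mathbb EA_i)\le\Gamma_\mu,$$
and the first inequality holds term by term. Uniqueness of $p$ gives $\mathbb EA\to p$, and then $\mathbb E[L_iA_i]\to B_\mu(p_i)$.

Let $N_i=\mathbf 1\{X_i(T)>-\Phi^{-1}(p_i)\}$. For $0<p_i<1$, we can write $N_i=\mathbf 1\{L_i>c_i\}$, and
$$\mathbb E\big[|L_i-c_i|\,|N_i-A_i|\big]=\mathbb E\big[(L_i-c_i)(N_i-A_i)\big]\to0.$$
The law of $L_i$ is continuous and does not depend on $T$. Hence $\mathbb E|N_i-A_i|\to0$. For $p_i\in\{0,1\}$, the same conclusion follows from $\mathbb EA_i\to p_i$.

Fix $\delta\in(0,1)$. Let $\Sigma_\delta$ be a limit point of the covariance matrices of $\mathbb E[A\mid Y_{\le\lfloor\delta T\rfloor}]$. Replacing $A_i$ by $N_i$ shows that
$$(\Sigma_\delta)_{ii}=\operatorname{Var}\,\Phi\Big(\frac{\Phi^{-1}(p_i)+\sqrt\delta\,G}{\sqrt{1-\delta}}\Big)=\delta I(p_i)^2+o(\delta).$$

The smallest face of $\mathcal C$ containing $p$ is exposed, and its direction space is $\mathcal T(p)$. Since $\mathbb EA\to p$ and there are finitely many patterns, $A$ lies in this face with probability tending to one. So the range of $\Sigma_\delta$ lies in $\mathcal T(p)$.

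Let $\Sigma$ be a limit point of $\Sigma_\delta/\delta$ as $\delta\to0$. The rows of $\Sigma^{1/2}$ show that $p$ is balanced. ∎

### B.5 Proof of Theorem 5

**Lemma 14.** *There is a $1$-periodic map $\gamma$ from $\mathbb R$ to a Hilbert space with $\|\gamma(x+p)-\gamma(x)\|=I(p)$ for all $x\in\mathbb R$ and $p\in[0,1]$.*

*Proof.* Let $g=I^2$. It is symmetric about $1/2$. Both $g$ and $g'=-2I\,\Phi^{-1}$ vanish at $0$ and $1$. The function $f=g''=2(\Phi^{-1})^2-2$ is integrable. It is also convex, since $f''(p)=4(1+x^2)/\varphi(x)^2$ at $x=\Phi^{-1}(p)$.

For $k\ge1$, the integral of $f(p)\cos(2\pi kp)$ over a period $[a,a+1/k]$, where $a=j/k$, equals
$$\int_0^{1/(4k)}\Big[f(a+s)-f\big(a+\tfrac1{2k}-s\big)-f\big(a+\tfrac1{2k}+s\big)+f\big(a+\tfrac1k-s\big)\Big]\cos(2\pi ks)\,ds.$$
This is nonnegative by convexity. Integrating by parts twice gives
$$c_k:=-2\int_0^1g(p)\cos(2\pi kp)\,dp=\frac{2}{(2\pi k)^2}\int_0^1f(p)\cos(2\pi kp)\,dp\ge0.$$
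Moreover $c_k=O(k^{-2})$, so the Fourier series of $g$ converges absolutely. Since $g(0)=0$,
$$g(p)=\sum_{k\ge1}c_k(1-\cos2\pi kp).$$
Take $\gamma(x)=\big(\sqrt{c_k/2}\,(\cos2\pi kx,\ \sin2\pi kx)\big)_{k\ge1}$. ∎

**Finite problems.** Let $a_1,\dots,a_m$ be the patterns of the guesses in cyclic order. Write any $p\in\mathcal C$ as $\sum_jQ_ja_j$. With $F_j=Q_1+\dots+Q_j$ and $F_0=0$, put
$$e_j=\gamma(F_j)-\gamma(F_{j-1}),\qquad v_i=\sum_j(a_j)_i\,e_j.$$
These vectors span a finite-dimensional space.

Candidate $i$ is covered by a cyclic run of guesses of total mass $p_i$. So the sum defining $v_i$ telescopes, and $\|v_i\|=I(p_i)$.

We also have $\sum_je_j=0$, and $e_j=0$ whenever $Q_j=0$. Hence $(Q_j\pm s\langle e_j,y\rangle)_j$ is a probability vector for small $s$. This shows that $(\langle v_i,y\rangle)_i\in\mathcal T(p)$. Every point is therefore balanced, and Theorem 4 gives convergence for $q=1$.

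**Uniformity.** Lemma 11 reduces every one-dimensional problem to one with at most $m$ guesses, with an error that vanishes uniformly as $m\to\infty$. For each number of guesses, these problems are priors on one finite set, namely the set of cyclic runs. The risks and $\Gamma_\mu$ are $1$-Lipschitz in the prior. So pointwise convergence on this simplex is uniform.

**Subsampling.** Run the same rule with parameters $(\sigma,q)$ and $(\sigma/q,1)$. Fix a history and let $h=u_t/\sigma$, with $\sigma\ge1$. Let $b,b'$ be independent $\mathrm{Bernoulli}(q)$ variables. The $\chi^2$-divergence of $(1-q)\mathcal N(0,\mathrm{Id})+q\mathcal N(h,\mathrm{Id})$ from $\mathcal N(qh,\mathrm{Id})$ is
$$\mathbb E\,e^{\|h\|^2(b-q)(b'-q)}-1=\sum_{k\ge2}\frac{\|h\|^{2k}}{k!}\big(\mathbb E(b-q)^k\big)^2\le\frac{q^2}{\sigma^4}.$$
By the chain rule, the relative entropy between the two transcripts is at most $Tq^2/\sigma^4=\mu^2/\sigma^2$. Hence
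$$|R_{T,\sigma,q}-R_{T,\sqrt T/\mu,1}|\le\mu/\sigma.$$
Finally, $T\ge\mu^2\sigma^2\to\infty$. ∎

### B.6 Proof of Proposition 6

Let $x_1,x_2,x_3$ be the vertices of an equilateral triangle of side $2$. Let $a_j$ be the midpoint of the side opposite $x_j$. Let $y_j$ lie at distance $1$ from $a_j$ along the outward normal. Let $y_4=a_4$ be a distant point. The candidates are $x_1,x_2,x_3,y_1,\dots,y_4$.

No unit disc contains all three $x_j$. For distinct $j,k\le3$, we have $\|y_j-x_j\|=\|y_j-y_k\|=1+\sqrt3>2$. So every pattern is contained in the pattern of one of $a_1,\dots,a_4$.

Let $p$ be the average of these four patterns. It equals $1/2$ at each $x_j$ and $1/4$ at each $y_j$. Let $c$ equal $3$ at $y_4$ and $1$ elsewhere, and choose $\pi_i\propto c_i/B_\mu'(p_i)$.

The gradient of the objective in (3) at $p$ is proportional to $c$. The functional $\langle c,\cdot\rangle$ equals $3$ on the four patterns and is smaller on all others. So $p$ is the maximizer, and it lies in the face spanned by the four patterns.

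If $p$ were balanced, the linear relations on this face would give
$$\sum_{j\le4}v_{y_j}=0,\qquad v_{x_1}=v_{y_2}+v_{y_3},$$
and similarly for $x_2$ and $x_3$. Expanding squares gives $\sum_{j\le3}\|v_{x_j}\|^2=\sum_{j\le4}\|v_{y_j}\|^2$. But $3I(1/2)^2=0.477\ldots$ and $4I(1/4)^2=0.403\ldots$. Theorem 4 completes the proof. ∎

### B.7 Proof of Theorem 7

Write $\Lambda=\log\mu$.

**An attack for every problem.** Fix a distribution $Q$ of guesses. Put $j_0=\lceil e^{\mu^2/2-\mu\Lambda}\rceil$ and $j_1=\lceil e^{\mu^2/2+\mu\Lambda}\rceil$. For large $\mu$,
$$\sum_{j=j_0}^{j_1}1/j\le3\mu\Lambda.$$

Draw guesses $a_{j_0},a_{j_0+1},\dots$ independently from $Q$. Let $J(z)$ be the first index whose guess lies in $S_z$. At every step, give $z$ the $J(z)$th basis vector as its gradient, or zero if $J(z)>j_1$. Let $L_j$ be the likelihood ratio for a signal in coordinate $j$. The attack outputs the $a_j$ that maximizes $L_j/j$ over $j_0\le j\le j_1$.

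For a coordinate carrying the signal, $\log L_j$ has density at most $1/\mu$. A change of measure therefore shows that a coordinate without the signal satisfies $\Pr[L_j\ge c]\le1/(\mu c)$. Given $J\le j_1$ and $L_J$, a union bound shows that the decoding error is at most $3\Lambda J/L_J$.

Let $\Psi(x)=\Phi(\mu/2-x/\mu)$. This function is decreasing, with Lipschitz constant $1/(\sqrt{2\pi}\mu)$. If $\xi$ is an independent standard exponential variable, the success probability given $J\le j_1$ is at least
$$\mathbb E(1-3\Lambda J/L_J)_+=\mathbb E\,\Psi\big(\log(3\Lambda J)+\xi\big)\ge\Psi(\log J)-O(\log\Lambda/\mu).$$
The final bound also holds for $J>j_1$, since then $\Psi(\log J)\le\Phi(-\Lambda)=o(1/\mu)$.

Fix $z$ with $p=Q(S_z)>0$, and put $x=\log(j_0+1/p)$. Then $\mathbb EJ\le e^x$, so $\mathbb E(\log J-x)_+\le1$. Also $x\le\max\{\log j_0,\log(1/p)\}+\log2$ and $\Psi(\log j_0)=1-o(1/\mu)$. Averaged over the drawn guesses, the success probability on $z$ is thus at least
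$$\Psi(\log(1/p))-O(\log\Lambda/\mu).$$

On the other hand, split the power of a level-$p$ test according to whether the likelihood ratio exceeds $1/(\mu p)$. This gives
$$B_\mu(p)\le\frac1\mu+\Psi\big(\log(1/p)-\Lambda\big)\le\Psi(\log(1/p))+\frac{\Lambda}{\sqrt{2\pi}\,\mu}+\frac1\mu.$$
Targets with $p=0$ contribute nothing to the bound. Average over $z$, fix a good draw of the guesses, and take the supremum over $Q$. The gap is at most $(\Lambda+O(\log\Lambda))/(\sqrt{2\pi}\mu)$.

**Layered problems.** The target is a pair $(k,S)$. Its *level* $k\in\{1,\dots,K\}$ has probability $\omega_k$. Given $k$, the set $S\subseteq\mathbb N$ contains each integer independently with probability $\kappa_k$. A guess $a\in\mathbb N$ succeeds if $a\in S$. Taking $Q$ uniform on $\{1,\dots,m\}$ and letting $m\to\infty$ gives
$$\Gamma_\beta\ge\sum_k\omega_k\beta(\kappa_k).\tag{10}$$

Fix a rule, an attack and an initial part $\mathcal F$ of the transcript. From now on, $Q$ denotes the conditional law of the guess given $\mathcal F$ under $\nu$. It does not depend on the target.

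Fix thresholds $x_0>x_1>\dots>x_K>0$. At level $k$, call a guess $a$ *light* if $Q(a)\le x_k$, *heavy* if $Q(a)>x_{k-1}$, and *medium* otherwise. Let $f_k$ be the $\nu$-probability that the output is medium at level $k$. Let $M$ be the $Q$-mass of the medium guesses in $S$. Call $(S,\mathcal F)$ *bad* if $S$ contains a heavy guess, or if its light guesses have $Q$-mass above $2\kappa_k$.

**Lemma 15.** *We have $\sum_kf_k\le1$. If $S$ has level $k$ and is independent of a transcript drawn from $\nu$, then*
$$\mathbb EM=\kappa_kf_k,\qquad \Pr[\text{bad}]\le\frac{\kappa_k}{x_{k-1}}+\frac{x_k}{\kappa_k}.$$

*Proof.* A guess is medium for at most one level, which gives the first claim. Independence gives the second. For the third, there are at most $1/x_{k-1}$ heavy guesses, so a union bound gives the first term. Given $\mathcal F$, the light mass in $S$ has mean at most $\kappa_k$ and variance at most $\kappa_kx_k$. Chebyshev's inequality gives the second term. ∎

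**A problem with a matching gap.** Take
$$K=\lfloor\mu/\Lambda^3\rfloor,\qquad \omega_k=1/K,\qquad \kappa_k=\Phi(-\mu)e^{-2k\Lambda^2},\qquad x_k=\Phi(-\mu)e^{-(2k+1)\Lambda^2}.$$
After padding and splitting, let $\mathcal F$ be the part of the transcript that spends squared budget exactly $2\Lambda$. The rest has parameter $\mu'=\sqrt{\mu^2-2\Lambda}$.

Since $(\log\Phi)'\ge\mu$ on $(-\infty,-\mu]$, we have $|\Phi^{-1}(\kappa_k)+\mu|\le2/\Lambda$. It follows that, uniformly in $k$,
$$B_\mu(\kappa_k)-B_{\mu'}(\kappa_k)=\frac{\Lambda+O(1)}{\sqrt{2\pi}\,\mu}.\tag{11}$$

Let $P$ be the true joint law of the target and $\mathcal F$, and let $L$ be its density with respect to $\pi\otimes\nu$. By Lemma 10, $\log L\sim\mathcal N(\Lambda,2\Lambda)$ under $P$, and $\mathbb E_{\pi\otimes\nu}L^2=e^{2\Lambda}$. Lemma 15 and Cauchy–Schwarz give
$$P(\text{bad})\le\sqrt2\,e^{\Lambda-\Lambda^2/2}=o(1/\mu).$$

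Put $N=M/\kappa_k$. Outside the bad event, $Q(S)\le\kappa_k(2+N)$. By Lemma 10 and (5), the conditional success probability is then at most
$$B_{\mu'}(Q(S))\le B_{\mu'}(\kappa_k)+\frac{\log(2+N)}{\mu'}.$$

Lemma 15 gives $\mathbb E_P[N/L]=\mathbb E_{\pi\otimes\nu}N\le1/K$. We also have $2+N\le(2+L/K)(1+KN/L)$. Applying Jensen's inequality to the second factor yields
$$\mathbb E_P\log(2+N)\le\log3+\mathbb E_P(\log L-\log K)_++\log2=O(\sqrt\Lambda).$$

So every attack succeeds with probability at most $K^{-1}\sum_kB_{\mu'}(\kappa_k)+O(\sqrt\Lambda/\mu)$. Comparing with (10) and (11) completes the proof. ∎

### B.8 Proof of Theorem 8

We use a layered problem with $K\ge2$ levels, and let $\mathcal F$ be the first step. Both parts of the transcript have at most $T-1$ steps. Conditioning on the sampling bits and applying Lemma 10 shows that each part satisfies (1) with $b=B_{\sqrt{T-1}/\sigma}$.

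The definition of $\beta$ and the Gaussian tail estimate give
$$q^TB_{\sqrt T/\sigma}\le\beta\le B_{\sqrt T/\sigma},\qquad \log\frac{B_r(p)}p=(r+o(1))\sqrt{2\log(1/p)}\quad(p\to0).$$
These have two consequences.

- For every constant $c$, we have $b(cp)/\beta(p)\to0$ as $p\to0$.
- There are arbitrarily small $p$ with $\beta(p/K)\le2\beta(p)/K$. Otherwise $\beta(p)/p$ would grow at least like $2^j$ along some sequence $p=p_0K^{-j}$, whereas it is $e^{O(\sqrt j)}$.

Start from $x_0=1$. Given $x_{k-1}$, choose $\kappa_k$ and then $x_k<x_{k-1}$ so that
$$b(\kappa_k/x_{k-1})+b(x_k/\kappa_k)+b(2\kappa_k)\le\frac{\beta(\kappa_k)}K,\qquad \beta(\kappa_k/K)\le\frac{2\beta(\kappa_k)}K.$$

Success at level $k$ implies one of three events. We bound each using (1), Lemma 15 and concavity.

- The pair $(S,\mathcal F)$ is bad. This has probability at most $b(\kappa_k/x_{k-1})+b(x_k/\kappa_k)$.
- The pair is not bad, and the output is a light guess in $S$. Given the target and $\mathcal F$, this has probability at most $b(2\kappa_k)$.
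- The output is a medium guess in $S$. This has probability at most $\beta(\kappa_kf_k)\le(1+Kf_k)\,\beta(\kappa_k/K)$.

The success probability at level $k$ is therefore at most $(3/K+2f_k)\,\beta(\kappa_k)$.

Choose $\omega_k=c/\beta(\kappa_k)$, where $c$ is the normalizing constant. Since $\sum_kf_k\le1$, the risk is at most $5c$. By (10), $\Gamma_\beta\ge Kc$. Taking $K\ge5/\zeta$ proves the theorem. ∎
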